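# The Smallest Trellises for Sparse Expander Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiah, Vardy, and Yao compute the permanent of an $n\times n$ matrix as a flow on a trellis with $2^n$ vertices, which they prune when the matrix is sparse. We determine how small a trellis can be when the nonzero entries form a $d$-regular pattern with second singular value at most $3\sqrt d$. Here $d\ge3$ is fixed and $n$ is large, so almost all $d$-regular patterns qualify.

- **One column order.** If all paths read the columns in a common order, the smallest trellis has $2^{n-\Theta(n/d)}$ vertices. Thus an ordering due to Cygan and Pilipczuk is optimal up to the implied constant.
- **Free column order.** If paths may use different orders and repeat a permutation, the answer drops to $2^{n-\Theta(n/\sqrt d)}$. Our trellis computes the permanent over idempotent semirings, such as min-sum. Our lower bound holds for all monotone circuits, including those for the ordinary permanent.
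- **The trade-off.** If at most $e^{hn}$ column sets may occur at the middle depth, where $(\ln d)^2/d\le h\le1$, the answer is $2^{n-\Theta(n\sqrt{h/d})}$.

## 1. Introduction

Let $G$ be an $n\times n$ matrix of zeros and ones, called a *pattern*. A *matching* of $G$ is a permutation $\sigma$ of $[n]$ with $G_{\sigma(j),j}=1$ for every column $j$. Write $\mathcal M(G)$ for the set of matchings. A matrix $A=(a_{ij})$ supported on $G$ has permanent

$$\operatorname{per}(A)=\sum_{\sigma\in\mathcal M(G)}\ \prod_{j=1}^n a_{\sigma(j),j}.\tag{1}$$

A *trellis* is an edge-labeled directed graph whose vertices have depths $0,\dots,n$ and whose edges increase the depth by one. It has a single *root* at depth $0$ and a single *toor* at depth $n$, and every vertex lies on a path between them. Its *flow* is the sum, over these paths, of the products of their labels. The Viterbi algorithm computes the flow with at most two semiring operations per edge.

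Kiah, Vardy, and Yao [13] obtain (1) as the flow on a trellis with $2^n$ vertices. For dense matrices, Jerrum and Snir [12] proved that the resulting number of multiplications is optimal among monotone circuits. For sparse matrices one can do better. If each entry is nonzero with probability $d/n$, pruning leaves at most $(2-e^{-d})^n$ vertices on average [13]. Cygan and Pilipczuk [9] also choose the order of the columns. For any pattern with at most $dn$ ones, $d\ge2$, their dynamic program is a pruned trellis with $2^{n-n/(3.55d)}n^{O(1)}$ vertices. To our knowledge, no saving of larger order than $n/d$ was known for trellises, even over the min-sum semiring.

We ask how large the saving can be. For constant $d$, the random matrix of [13] has a zero row with high probability, so we work with regular patterns. Let $J$ be the all-ones matrix. Call $G$ a *$d$-expander* if it has $d$ ones in every row and column and $\|G-\frac dnJ\|\le3\sqrt d$ in operator norm. For fixed $d\ge3$, a uniformly random $d$-regular pattern is a $d$-expander with probability tending to one [7].

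### 1.1. Our contributions: The size of the smallest trellis

In a *free trellis* for $G$, the labels on each root-to-toor path are the entries of a matching, in any order, and every matching occurs on at least one path. The trellis is *ordered* if all paths read the columns in the same order, as in [9, 13]. A *monotone circuit* for $G$ starts from the variables $a_{ij}$ and positive constants, uses binary additions and multiplications, and outputs a polynomial with exactly the monomials of (1). The coefficients may be any positive numbers.

In the next three theorems, $d\ge3$ is fixed, $n$ is sufficiently large, and $G$ is any $d$-expander. The implied constants are absolute.

**Theorem 1.** *The smallest ordered trellis for $G$ has $2^{n-\Theta(n/d)}$ vertices.*

The upper bound is that of [9], and our contribution is the lower bound. Our main result shows that this barrier disappears when the order is free, and locates the new one.

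**Theorem 2.** *The smallest free trellis for $G$ has $2^{n-\Theta(n/\sqrt d)}$ vertices. Moreover, every monotone circuit for $G$ has at least $2^{n-O(n/\sqrt d)}$ multiplication gates.*

The improvement requires exponentially many orders. Let $\kappa(\mathcal T)$ be the number of different column sets that paths of $\mathcal T$ read in their first $\lfloor n/2\rfloor$ steps.

**Theorem 3.** *Fix $h$ with $(\ln d)^2/d\le h\le1$. The smallest free trellis $\mathcal T$ for $G$ with $\kappa(\mathcal T)\le e^{hn}$ has $2^{n-\Theta(n\sqrt{h/d})}$ vertices.*

### 1.2. Comparison with other methods

Our free trellis may list a matching several times. Its flow therefore equals (1) over commutative semirings in which $x+x=x$. For monotone circuits that output the ordinary permanent exactly, we do not close the gap between $2^{n-O(n/\sqrt d)}$ and $2^{n-\Omega(n/d)}$.

The lower bounds concern trellises and monotone circuits only. Using subtraction, Björklund and Williams [5] count the matchings of a $d$-regular pattern in time $2^{n-\Omega(n/d^{3/4})}$. Recent work gives a base below $2$ for all matrices [8, 16], and subexponential time is reported for bounded degrees (see [16, Section 2.1]). The min-sum permanent can be found in polynomial time by the Hungarian method.

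## 2. Trellises and states

A *state* is a pair $(S,T)$ consisting of a column set and a row set of equal size. All paths from the root to a given vertex of a free trellis use the same columns and rows, because a single continuation completes each of them to a matching. So every vertex has a state, and the matchings through it satisfy $\sigma(S)=T$.

Conversely, say that a family $\mathcal F$ of states *covers* a permutation $\sigma$ if there is a chain $\varnothing=S_0\subsetneq\dots\subsetneq S_n=[n]$ with $(S_k,\sigma(S_k))\in\mathcal F$ for all $k$.

**Definition 4 (Trellis of a family).** Suppose that $\mathcal F$ covers every matching of $G$.

- (Vertices) Depth $k$ consists of the states in $\mathcal F$ with $|S|=k$.
- (Edges) Join $(S,T)$ to $(S\cup\{j\},T\cup\{i\})$ whenever $j\notin S$, $i\notin T$ and $G_{ij}=1$.
- (Edge labels) This edge has label $a_{ij}$.

After deleting the vertices on no root-to-toor path, we have a free trellis with at most $|\mathcal F|$ vertices and $n^2|\mathcal F|$ edges.

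We use two properties of $d$-expanders. First, the number $e(X,Y)$ of ones in rows $X$ and columns $Y$ satisfies

$$\Big|e(X,Y)-\frac dn|X||Y|\Big|\le3\sqrt{d|X||Y|}.\tag{2}$$

Second, let $x\in\{\pm1\}^n$ be the *sign vector* of a set of $\lfloor n/2\rfloor$ columns, equal to $+1$ exactly on that set. Then

$$\|Gx\|^2\le 9dn+d^2/n\le18dn.\tag{3}$$

Both follow by writing $G=\frac dnJ+(G-\frac dnJ)$. Throughout, a bar denotes the complement of a set.

## 3. One column order

In an ordered trellis, all vertices at depth $\lfloor n/2\rfloor$ have the same column set $S$, and each image $\sigma(S)$ needs its own vertex. Theorem 1 therefore follows from [9] and the next proposition.

**Proposition 5.** *In a $d$-expander, every set $S$ of $\lfloor n/2\rfloor$ columns has at least $2^{n-O(n/d)}$ images under $\mathcal M(G)$.*

*Proof.* By enlarging the implied constant, we may assume that $d$ exceeds a suitable absolute constant. A regular pattern has a matching, so we may renumber the rows to make $G_{ii}=1$ for all $i$.

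*Closures.* Every $X\subseteq[n]$ with $|X|\le n/1000$ has a *closure* $X'\supseteq X$ such that $|X'|\le2|X|$ and

$$e(\{i\},X')\le d/20,\qquad e(X',\{i\})\le d/20\qquad\text{for all }i\notin X'.$$

To find it, add violating indices one at a time. After $|X|\ge1$ additions we would have $e(X',X')>|X|d/20$, whereas (2) gives $e(X',X')\le|X|(d/250+6\sqrt d)$. So the process stops earlier.

*Candidates.* By (3), at most $450n/d$ rows have fewer than $0.4d$ ones in $S$ or in $\bar S$. Let $B_1$ be the closure of this set. A *candidate* is a row set $T_0$ with $|T_0|=|S|$ and $T_0\cap B_1=S\cap B_1$. There are $2^{n-O(n/d)}$ candidates.

A column outside $B_1$ has at least $0.95d$ ones in rows outside $B_1$. Call it *bad* if it has fewer than $0.4d$ ones in $T_0$ or in $\bar T_0$. For a random candidate this has probability $e^{-\Omega(d)}$, by Hoeffding's bound for sampling without replacement. Hence at least half of the candidates have at most $n/d^3$ bad columns. Fix such a candidate, let $B_2$ be the closure of its set of bad columns, and put $B=B_1\cup B_2$.

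*Repair.* Change $T_0$ so that it agrees with $S$ on $B_2$. Restore its size by adding or removing at most $|B_2|\le2n/d^3$ rows outside $B$, no two of which have a one in the same column. This can be done greedily, since each choice excludes at most $d^2$ of at least $n/3$ available rows. The result $T$ differs from $T_0$ in at most $4n/d^3$ rows.

The submatrices on $(T\setminus B)\times(S\setminus B)$ and $(\bar T\setminus B)\times(\bar S\setminus B)$ are square and have order at least $n/3$. Their row and column sums are at least $0.4d-0.1d-1\ge d/4$.

Suppose that one of them, of order $m$, has no matching. By the Frobenius–König theorem it has a $k\times l$ zero block with $k+l=m+1$. By symmetry, assume $k\le l$. Then $l\ge n/6$, and (2) gives $k\le54n/d$. These $k$ rows have at least $kd/4$ ones in the other $k-1$ columns of the submatrix. But (2) allows at most $k(54+3\sqrt d)$, a contradiction.

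Matchings of the two submatrices, together with the diagonal on $B$, form a matching with $\sigma(S)=T$. Each $T$ arises from at most $\sum_{i\le4n/d^3}\binom ni=2^{O(n/d)}$ candidates, which proves the claim. ∎

**Remark.** Cancellation does not help here, by Nisan's rank argument [14]. Suppose that edges carry arbitrary linear forms in the column being read, and that the flow is (1). Arrange the coefficients of (1) in a matrix indexed by monomials on $S$ and monomials on $\bar S$. Its rank is at most the number of middle vertices. It also equals the number of images of $S$, since the matrix has one all-ones diagonal block for each image.

## 4. Lower bounds for arbitrary orders

Following Jerrum and Snir [12], we bound the fraction of matchings that one gate or vertex can serve.

**Lemma 6.** *Let $G$ be $d$-regular, and let $G'\le G$ be a pattern with $dn/2+\Delta$ ones. With $\varepsilon=4\ln(ed)/d$,*

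$$\operatorname{per}(G')/\operatorname{per}(G)\le2^{-n}\exp(2\Delta/d+\varepsilon n).$$

*Proof.* We may assume that the column sums $k_j$ of $G'$ are positive. Bregman's theorem [6] states that $\operatorname{per}(G')\le\prod_j(k_j!)^{1/k_j}$. From $k!\le ek(k/e)^k$ and $e^u\le1+2u$ on $[0,1]$, we get $(k!)^{1/k}\le(k+2\ln(ek))/e$. The arithmetic–geometric mean inequality now gives

$$\operatorname{per}(G')\le\Big(\frac{d}{2e}\Big)^n\Big(1+\frac{2\Delta}{dn}+\varepsilon\Big)^n.$$

The Egorychev–Falikman theorem [10] gives $\operatorname{per}(G)\ge d^nn!/n^n\ge(d/e)^n$. ∎

**Proposition 7.** *A monotone circuit for a $d$-expander has at least $2^n\exp(-6n/\sqrt d-\varepsilon n)$ multiplication gates.*

*Proof.* For each gate feeding the output, some fixed monomial completes all its monomials to output monomials. Hence they are partial matchings with a common state.

Given $\sigma\in\mathcal M(G)$, trace its monomial down from the output. At an addition, move to an input containing the current monomial. At a multiplication, factor the monomial and move to an input of degree above $n/2$, if there is one. We stop at a multiplication gate of degree above $n/2$ whose inputs have degree at most $n/2$.

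Let these inputs have states $(S_1,T_1)$ and $(S_2,T_2)$, and let $(S_3,T_3)$ hold the remaining columns and rows. Then $\sigma(S_i)=T_i$ and $|S_i|\le n/2$ for each $i$. By (2), the three blocks $T_i\times S_i$ contain at most $dn/2+3n\sqrt d$ ones. They depend only on the gate, so Lemma 6 bounds the fraction of matchings that stop there. ∎

**Proposition 8.** *A free trellis $\mathcal T$ for a $d$-expander with $\kappa(\mathcal T)\le e^{hn}$ has at least $2^n\exp(-n(12\sqrt{h/d}+36/d+2\varepsilon))$ vertices.*

*Proof.* Let $W$ be the number of states at depth $\lfloor n/2\rfloor$. For a state $(S,T)$ with sign vectors $x,y$, let $f(S,T)$ be the fraction of matchings with $\sigma(S)=T$. These matchings use only positions with $y_i=x_j$, where $G$ has $dn/2+y^{\top}Gx/2$ ones. By Lemma 6,

$$f(S,T)\le2^{-n}\exp(y^{\top}Gx/d+\varepsilon n).$$

Fix $S$ and $p\ge2$. Summing over all $y$, and using $\cosh u\le e^{u^2/2}$ and (3), we obtain

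$$\sum_Tf(S,T)^p\le2^{-(p-1)n}\exp(p\varepsilon n+9p^2n/d).$$

Every matching passes through a middle state, so Hölder's inequality gives $1\le W^{p-1}\sum f(S,T)^p$. At most $e^{hn}$ sets $S$ occur, and therefore

$$\frac1n\ln\frac{2^n}W\le\frac{2h}p+2\varepsilon+\frac{18p}d.$$

Take $p=2+\sqrt{hd}/3$. ∎

Since $\kappa(\mathcal T)\le e^n$ always holds, this proves all the lower bounds in Theorems 2 and 3.

## 5. A small free trellis

The construction needs less than expansion. In this section and the appendix, $o(\cdot)$ terms are uniform in $G$ and $\sigma$.

**Theorem 9.** *Fix $d$, $\lambda\ge1$, $0<\beta\le1/100$, and a function $\rho=\rho(n)=o(n)$. Put $h_0=4\beta^2+\beta/(100\lambda)$. Suppose that $G$ has a matching, at most $d$ ones in each row and column, and at most $\rho$ singular values above $\lambda$. For large $n$, it has a free trellis $\mathcal T$ with at most $2^n e^{-\beta n/(300\lambda)}$ vertices and edges, and with $\kappa(\mathcal T)\le e^{h_0n}$.*

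For a $d$-expander, take $\rho=1$, $\lambda=3\sqrt d$ and $\beta=\sqrt h/100$. Then $h_0\le h$ whenever $h\ge1/d$. This completes Theorem 3, and the case $h=1$ completes Theorem 2.

The proof uses two lemmas. Given a column set $S$, a row set $R$ and a permutation $\sigma$, define their *table* as

$$\tau=(s,r,a)=(|S|,\ |R|,\ |\sigma(S)\cap R|).$$

Its *cells* are $a$, $s-a$, $r-a$ and $n-r-s+a$. The *class* $\mathcal K(S,R,a)$ consists of all permutations with this table. Its density among the $n!$ permutations is

$$P(\tau)=\binom ra\binom{n-r}{s-a}\Big/\binom ns.$$

The first lemma covers a class at a cost proportional to its density.

**Lemma 10.** *If all cells of $\tau$ are at least $n/5$, then $\mathcal K(S,R,a)$ is covered by a family of at most $P(\tau)2^nn^{O(\sqrt n)}$ states. Every column set in this family contains $S$ or is contained in $S$.*

One would expect to need about $1/P(\tau)$ classes, which saves nothing. The second lemma shows that exponentially fewer suffice for the matchings of $G$.

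**Lemma 11.** *Under the assumptions of Theorem 9, there are a distribution $\mu$ on pairs $(S,R)$, a set of tables called typical, and numbers $\Lambda(\tau)>0$ with the following properties.*

1. *A typical table has all cells at least $n/5$. It satisfies $s=n/2+o(n)$, $P(\tau)\Lambda(\tau)\le e^{o(n)}$ and $\Lambda(\tau)\le e^{h_0n}$.*
2. *For every $\sigma\in\mathcal M(G)$, some typical $\tau$ is the table of $(S,R,\sigma)$ with $\mu$-probability at least*
$$p_\tau=\frac{e^{\beta n/(250\lambda)}}{2(n+1)^3\Lambda(\tau)}.$$

*Proof of Theorem 9.* For each typical $\tau=(s,r,a)$ with $p_\tau\le1$, draw $\lceil n^2/p_\tau\rceil$ independent pairs from $\mu$. Keep the class $\mathcal K(S,R,a)$ whenever $|S|=s$ and $|R|=r$. A given matching lies in no kept class with probability at most $e^{-n^2}$. Since $n!\,e^{-n^2}<1$, some outcome captures all matchings.

Unite the families that Lemma 10 provides for these classes. The number of states is at most

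$$\sum_\tau\frac{2n^2}{p_\tau}P(\tau)2^nn^{O(\sqrt n)}\le2^ne^{-\beta n/(250\lambda)+o(n)}.$$

Definition 4 gives a trellis of the required size. There are at most $e^{h_0n-\beta n/(250\lambda)+o(n)}$ classes. Each contributes $e^{o(n)}$ middle column sets, because these differ from its set $S$ in $o(n)$ columns. This bounds $\kappa(\mathcal T)$. ∎

### 5.1. Covering one class

*Proof of Lemma 10.* It suffices to construct the part of each chain from $S$ up to $[n]$. For the lower part, apply the same construction to $\bar S$ and complement all states. The idea is to add columns whose rows meet $R$ in the same proportion as $\sigma(S)$ does.

*Stages.* Put $b=s-a$ and $r'=n-r$. Both $a/r$ and $b/r'$ lie in $[1/3,2/3]$. Exchanging $R$ and $\bar R$ if necessary, assume $a/r\ge b/r'$. Let $L=\lceil\sqrt n\rceil$, and for $0\le\ell\le L$ set

$$\theta_\ell=1+\frac\ell L\Big(\frac ra-1\Big),\qquad a_\ell=\lceil\theta_\ell a\rceil,\qquad b_\ell=\lceil\theta_\ell b\rceil,\qquad s_\ell=a_\ell+b_\ell.$$

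Then $a_L=r$, $\ r'/2\le b_L\le r'$, and $s_{\ell+1}-s_\ell\le\sqrt n+2$.

Order the rows uniformly at random. Let $E_\ell$ be the event that exactly $a_\ell$ of the first $s_\ell$ rows lie in $R$. Define

$$P_\ell=\Pr(E_\ell),\qquad q_\ell=\Pr(E_{\ell+1}\mid E_\ell),\qquad\tilde q_\ell=\Pr(E_\ell\mid E_{\ell+1}).$$

Thus $P_0=P(\tau)$ and $P_\ell q_\ell=P_{\ell+1}\tilde q_\ell$.

The number $\tilde q_\ell>0$ is the probability that a hypergeometric variable equals $a_\ell$. The mean of this variable differs from $a_\ell$ by $|a_\ell b_{\ell+1}-b_\ell a_{\ell+1}|/s_{\ell+1}$. This is $O(1)$, since the terms $\theta_\ell\theta_{\ell+1}ab$ cancel. The mode is within $O(1)$ of the mean and has probability at least $1/(n+1)$. Consecutive nonzero probabilities differ by a factor of at most $n^2$. Hence $\tilde q_\ell\ge n^{-O(1)}$, and

$$q_0q_1\cdots q_{\ell-1}\ge n^{-O(\ell)}P_\ell/P_0.\tag{4}$$

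*A tree of column sets.* Call a set $U$ of $s_\ell$ columns *good* for $\sigma$ if $|\sigma(U)\cap R|=a_\ell$. If $U$ is good, a random superset of size $s_{\ell+1}$ is good with probability $q_\ell$. So $\lceil n/q_\ell\rceil$ independent supersets all fail with probability at most $e^{-n}$.

Goodness depends on $\sigma$ only through $\sigma^{-1}(R)$, which takes at most $2^n$ values. We can therefore give $U$ at most $2n/q_\ell$ *children* such that, whenever $U$ is good for a permutation, so is one of its children.

Starting from $S$, this defines a tree. By (4), its stage $\ell$ has at most $n^{O(\ell)}P_0/P_\ell$ sets. Every permutation in the class has a branch of good sets.

*The states.* Pair each set at stage $\ell$ with every row set that has $a_\ell$ rows in $R$ and $b_\ell$ rows outside $R$. There are $P_\ell\binom n{s_\ell}$ such row sets. The factor $P_\ell$ cancels, leaving at most $n^{O(\ell)}P_02^n$ states.

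To connect the stages, include all states obtained from these by adding at most $\sqrt n+2$ columns and equally many rows. This costs a factor $n^{O(\sqrt n)}$.

Finally, extend each set at stage $L$ by the remaining columns in increasing order. Pair each extension with every row set of the same size that contains $R$. After $k$ steps there are $\binom{r'}{b_L+k}\le\binom{r'}{b_L}$ such row sets, because $b_L\ge r'/2$. So no later depth receives more states in this step than stage $L$ has. ∎

**Remark.** The tree is an instance of successive refinement in the sense of Equitz and Cover [11]. Covering all permutations by many copies of one set system is also the basis of recent space–time trade-offs over idempotent semirings [3, 4].

### 5.2. Choosing the classes

*Proof of Lemma 11.* Split the singular value decomposition as $G=G_0+G_1$, where $\|G_0\|\le\lambda$, $\operatorname{rank}G_1\le\rho$ and $\|G_1\|\le\|G\|\le d$. Set

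$$H=\frac{G_0}{100\lambda},\qquad\phi_i(z)=\tanh\big((Hz)_i\big).$$

*The distribution $\mu$.* Choose $z$ uniformly in $[-1,1]^n$ and put $x_j=\operatorname{sgn}z_j$. Given $z$, choose independent signs $v_i$ with means $\phi_i(z)$. Let $S$ and $R$ have sign vectors $x$ and $v$. This distribution depends only on $G$.

Now fix $\sigma\in\mathcal M(G)$, and renumber the rows so that $\sigma$ is the identity. Then $G_{jj}=1$ for all $j$. The table determines the three sums below, and we call it *typical* if

$$\Big|\sum_jx_j\Big|\le\frac n{\sqrt{\ln n}},\qquad\Big|\sum_jv_j\Big|\le\frac n{20},\qquad\Big|\sum_jx_jv_j\Big|\le\Big(4\beta+\frac1{100\lambda}\Big)n.\tag{5}$$

It also determines $\Lambda(\tau)=\prod_j(1+\beta x_jv_j)$.

*Property 1.* For large $n$, all three bounds in (5) are at most $n/20$. Each cell has the form $\frac14(n\pm\sum x_j\pm\sum v_j\pm\sum x_jv_j)$ and so exceeds $n/5$. Also $s=n/2+o(n)$ and $\Lambda(\tau)\le\exp(\beta\sum x_jv_j)\le e^{h_0n}$.

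The sum of $\prod_j(1+\beta y_jv_j)$ over $y\in\{\pm1\}^n$ is $2^n$. Its terms are positive, and at least $\binom ra\binom{n-r}{s-a}$ of them equal $\Lambda(\tau)$. Hence $P(\tau)\Lambda(\tau)\le2^n/\binom ns=e^{o(n)}$.

*A change of variables.* For Property 2, we compare $\mu$ with a distribution in which each $x_j$ leans toward $\phi_j(z)$. Let $t(u)=\max(0,1-|u|)$, and define $\Psi:\mathbb R^n\to\mathbb R^n$ by

$$\Psi(z)_j=z_j-\beta\,\phi_j(z)\,t(z_j).$$

The map $z\mapsto z-\Psi(z)$ has Euclidean Lipschitz constant at most $1.01\beta<1/2$. By the contraction principle, $\Psi$ is a bijection with a $2$-Lipschitz inverse. It is odd. It maps $[-1,1]^n$ onto itself, because $|z_j|<1$ implies $|\Psi(z)_j|<1$, and otherwise $\Psi(z)_j=z_j$.

Almost everywhere in the cube, its derivative is

$$\Psi'(z)=\operatorname{diag}(1+\beta x_j\phi_j)\,(I-DH),\qquad D=\operatorname{diag}\left(\frac{\beta\,t(z_j)(1-\phi_j^2)}{1+\beta x_j\phi_j}\right).$$

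The entries of $D$ lie in $[0,1]$, so $\|DH\|\le1/100$ and $\det\Psi'>0$.

Define a distribution $\nu$ as follows. Choose $w$ uniformly in the cube and set $z=\Psi^{-1}(w)$. Given $z$, choose the signs $v_j$ independently with probabilities

$$\nu(v_j\mid z)=\frac{1+v_j\phi_j}2\cdot\frac{1+\beta x_jv_j}{1+\beta x_j\phi_j}.\tag{6}$$

The density of $z$ relative to the uniform law is $\det\Psi'(z)$. The factors $1+\beta x_j\phi_j$ cancel, and we obtain

$$\frac{d\nu}{d\mu}(z,v)=\Lambda(\tau)\det(I-DH).\tag{7}$$

Let $\mathcal E$ be the event that (5) holds and $\operatorname{tr}D\ge0.48\beta n$. Appendix A shows that $\nu(\mathcal E)=1-o(1)$.

*The saving.* We have

$$\ln\det(I-DH)=-\sum_{k\ge1}\frac1k\operatorname{tr}\big((DH)^k\big).$$

Expand $(DG-DG_1)^k$. Every term containing $G_1$ has rank at most $\rho$ and norm at most $d^k$. Thus

$$\operatorname{tr}\big((DH)^k\big)\ge(100\lambda)^{-k}\operatorname{tr}\big((DG)^k\big)-\rho(2d)^k.$$

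For $k=1$, we have $\operatorname{tr}(DG)=\operatorname{tr}D$, precisely because $\sigma$ is a matching of $G$. For $k\ge2$, the matrix $DG$ has nonnegative entries, so

$$\operatorname{tr}\big((DH)^k\big)\ge-\min\{\rho(2d)^k,\ 100^{-k}n\}.$$

These minima sum to $o(n)$ by dominated convergence. On $\mathcal E$, it follows that

$$\ln\det(I-DH)\le-\frac{0.48\beta n}{100\lambda}+o(n)\le-\frac{\beta n}{250\lambda}.$$

There are at most $(n+1)^3$ tables. So some typical $\tau$ occurs together with $\mathcal E$ with $\nu$-probability at least $1/(2(n+1)^3)$. By (7), its $\mu$-probability is at least $p_\tau$. ∎

**Remark.** Identity (7) is an analogue, on the cube, of Ramer's formula for nonlinear transformations of Gaussian measures [15]. The scale $1/\sqrt d$ is also the relative advantage of the best bisection of a $d$-regular graph over a random one [1]. The closure step in Section 3 is a standard device of spectral arguments, as in [2].

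## Appendix A. The event $\mathcal E$ is likely

All probabilities and expectations here refer to $\nu$.

*Concentration.* Let $Y=\sum_jx_jf_j(z)$, where either all $f_j=1$ or all $f_j=\phi_j$. Form $\tilde Y$ by replacing each $x_j$ with $n^{1/4}z_j$ clipped to $[-1,1]$. As a function of $w$, the sum $\tilde Y$ is $O(n^{3/4})$-Lipschitz. The Poincaré inequality on the cube gives $\operatorname{Var}\tilde Y=O(n^{3/2})$.

Further, $|Y-\tilde Y|$ is at most the number of $j$ with $|z_j|<n^{-1/4}$. Since $\det\Psi'\le(3/2)^n$, this number reaches $m=\lceil8n/\ln n\rceil$ with probability at most

$$(3/2)^n\,2^n\,n^{-m/4}\le(3/e^2)^n.$$

Hence $\mathbb E|Y-\mathbb EY|=O(n/\ln n)$. By Markov's inequality, $|Y-\mathbb EY|\le n/\sqrt{\ln n}$ with probability $1-o(1)$.

*The first bound in (5).* Since $\Psi$ is odd, $\mathbb E\sum x_j=0$, and concentration applies.

*The other two bounds.* We have $|z_j-w_j|\le\beta$. So $x_j=\operatorname{sgn}w_j$ except with probability at most $\beta$, and $\sum_j|\phi_j(z)-\phi_j(w)|\le\beta n/100$.

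Setting $w_j=0$ inside $\phi_j(w)$ changes it by at most $|H_{jj}|$ and makes it independent of $w_j$. Thus $|\mathbb E[\operatorname{sgn}(w_j)\phi_j(w)]|\le|H_{jj}|$. The absolute values of the diagonal entries of $G_1$ sum to at most its nuclear norm, which is at most $\rho d$. So $\sum_j|H_{jj}|\le(n+\rho d)/(100\lambda)$. Together with concentration, this gives

$$\Big|\sum_jx_j\phi_j(z)\Big|\le\Big(2.01\beta+\frac1{100\lambda}+o(1)\Big)n$$

with probability $1-o(1)$. In addition, $\sum_j|\phi_j(z)|\le\sqrt n\,\|Hz\|\le n/100$ always holds.

By (6), the conditional mean of $v_j$ is $(\phi_j+\beta x_j)/(1+\beta x_j\phi_j)$, which is within $1.02\beta$ of $\phi_j$. The signs are independent given $z$. By Chebyshev's inequality, $\sum v_j$ and $\sum x_jv_j$ are within $n^{2/3}$ of their conditional means with probability $1-o(1)$. The remaining bounds in (5) follow.

*The trace.* Since $|z_j-w_j|\le\beta t(z_j)$, we have $t(w_j)\le(1+\beta)t(z_j)$. The variables $t(w_j)$ are independent with mean $1/2$, so $\sum t(z_j)\ge0.49n$ with probability $1-o(1)$. Finally, $\sum\phi_j^2\le10^{-4}n$, and therefore

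$$\operatorname{tr}D\ge\beta\,(0.49-10^{-4})\,n/1.01\ge0.48\beta n.\qquad∎$$

## References

1. N. Alon, On the edge-expansion of graphs, *Combin. Probab. Comput.* 6 (1997).
2. N. Alon and N. Kahale, A spectral technique for coloring random 3-colorable graphs, *SIAM J. Comput.* 26 (1997).
3. A. Jabal Ameli, J. Nederlof, and S. Wang, Improved space-time tradeoffs for permutation problems via extremal combinatorics, arXiv:2604.05661.
4. A. Andoni, J. Dallant, L. Kozma, and H. Yu, Optimal chain density, entropy, and space-time tradeoffs for the TSP, arXiv:2607.11311.
5. A. Björklund and R. Williams, Computing permanents and counting Hamiltonian cycles by listing dissimilar vectors, *ICALP* 2019.
6. L. M. Bregman, Some properties of nonnegative matrices and their permanents, *Soviet Math. Dokl.* 14 (1973).
7. G. Brito, I. Dumitriu, and K. D. Harris, Spectral gap in random bipartite biregular graphs and applications, *Combin. Probab. Comput.* 31 (2022).
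8. R. Curticapean, Get permanent results faster by counting stars, arXiv:2611.03636.
9. M. Cygan and M. Pilipczuk, Faster exponential-time algorithms in graphs of bounded average degree, arXiv:1302.3763, Section 6.
10. G. P. Egorychev, The solution of van der Waerden's problem for permanents, *Adv. Math.* 42 (1981); D. I. Falikman, *Mat. Zametki* 29 (1981).
11. W. Equitz and T. Cover, Successive refinement of information, *IEEE Trans. Inform. Theory* 37 (1991).
12. M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, *J. ACM* 29 (1982).
13. H. M. Kiah, A. Vardy, and H. Yao, Computing permanents on a trellis, arXiv:2107.07377.
14. N. Nisan, Lower bounds for non-commutative computation, *STOC* 1991.
15. R. Ramer, On nonlinear transformations of Gaussian measures, *J. Funct. Anal.* 15 (1974).
16. Z. Yao, Z. Wang, and S. Liu, An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings, arXiv:2612.20782.
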